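# Consistent Estimators for Nonlinear Vessel Models without a Model of the Current

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns parameter estimation for second-order modulus models when an unmeasured non-additive disturbance, such as an ocean current, obeys no statistical model. The disturbance may be non-stationary, may depend on the state and the input, and may reverse the relative velocity. It is shown that one more state equation than disturbance components suffices for strongly consistent estimation with an error of order $N^{-1/2}$. This requires explicit algebraic conditions on the model, signals with bounded moments, additive noise that is independent and identically distributed over time, and a rank condition on the instruments. The noise distribution may be unknown. If its moments are known, persistent excitation replaces the instruments. The algebraic conditions are verified for a surface vessel with measured wind, where two scale factors must be supplied, for example by Newton's laws, and for an underwater vehicle with three distinct effective masses.

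## I. Introduction

Greybox models of vessels are derived from mechanics and completed by estimating a number of coefficients from data. A standard form [1] is

$$M\dot\nu+C(\nu_r)\nu_r+D(\nu_r)\nu_r=\tau,\qquad \nu_r=\nu-\nu_c. \tag{1}$$

Here $\nu$ is the velocity over ground, $\nu_c$ is the velocity of the surrounding fluid and $\tau$ is the actuator force. The Coriolis and drag terms are commonly described by products of velocities and their absolute values, which gives a second-order modulus model. These terms depend on $\nu_r$, whereas navigation sensors give noisy values of $\nu$. The current therefore enters inside the nonlinearity.

Consistent instrumental variable (IV) estimators for such models were developed by Ljungberg and Enqvist [2]–[4], and associated experiments were designed in [5]. In [4], which is the starting point of the present work, two moments of the current are estimated as nuisance parameters. The current is assumed to be stationary and the input to be independent of it. The vessel must also move so fast that neither disturbances nor noise can change the sign of a velocity.

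These premises are natural for a dedicated trial but not for ordinary operation. A current varies with the tide and with the position of the vessel, and the crew reacts to it. It is then correlated with every signal that could serve as an instrument. This raises the question of whether a vessel can be identified with no model of the current at all. The prospects may seem poor, since each sample introduces a new unknown velocity.

The answer given here rests on three observations. First, a planar vessel has three equations of motion while the current has two components, so the current can be eliminated, leaving one polynomial relation between measured quantities. Second, quadratic models are rigid: under a non-degeneracy condition, this single relation determines all three equations up to an affine change of the relative velocity. Third, the parameters are determined by the two leading homogeneous parts of the relation, and additive noise leaves those parts unchanged, whatever its distribution.

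Several ingredients have a history. Elimination is used for identifiability analysis in [6] and for fault detection in [7], and noise-free observability with unknown inputs is treated in [8]. Moment conditions that are free of an unrestricted latent variable are studied in econometrics [9]. Multiplying the equations of all modes of a switched system is due to [10]. Polynomial relations are estimated from noisy data in [11]–[13], with noise distributions that are known or known up to a few parameters. The triangular action of noise on polynomials is used in [14], and delayed data are classical instruments in errors-in-variables problems [15].

The contribution of this work is a global, quantitative identifiability result for the eliminated model, together with the estimators that follow from it. Under the conditions summarized in the abstract, they need no stationarity or exogeneity of the current, no excitation offset and no heading measurement, and they allow feedback with a delay. The results do not contain those of [4], where the noise may be coloured, the disturbance may enter every state and the rank condition is of lower order. The polynomials involved have high degree, and no claim is made about computational cost or accuracy on short records.

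## II. Problem formulation and preliminaries

**Definition II.1** ([4]). A function of $x$ is a *second-order modulus function* if each of its components is a linear combination of terms $x_i$, $|x_i|$, $x_ix_j$ and $x_i|x_j|$.

The system under study is

$$
\begin{aligned}
x(k+1)&=x(k)+f(a(k),p(k),\theta_0)+B(\theta_0)\tau(k)+w(k),\\
a(k)&=x_{1:n}(k)+R(k)v(k),\\
y(k)&=x(k)+e(k),\qquad y_p(k)=p(k)+e_p(k).
\end{aligned}\tag{2}
$$

The state $x(k)$ has $n+1$ components. The first $n$ enter $f$ through the relative velocity $a(k)\in\mathbb R^n$, where the disturbance $v(k)$ and the invertible matrix $R(k)$ are unknown. The vector $p(k)\in\mathbb R^{n_p}$ contains the other arguments of $f$, such as angular rates or apparent wind. The available data are $y$, $y_p$ and the input $\tau$. A system with more states is handled by selecting $n+1$ equations at a time and including the remaining states in $p$.

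Write $\ell(k)=(a(k),p(k),\tau(k))$ and let $(\mathcal F_k)$ be a filtration. The following assumptions are made.

**A1.** The function $f$ is a second-order modulus function of $(a,p)$ with known structure. The vector $\theta_0=(\alpha_0,\beta_0)$ belongs to a known compact set $\Theta$. The first-order terms of $f$ are linear in $\beta$ and do not depend on $\alpha$. The second-order terms and $B$ depend only on $\alpha$, and their coefficients are continuously differentiable on an open set $\mathcal A$ containing the $\alpha$-projection $\Theta_\alpha$ of $\Theta$.

**A2.** The vectors $(w(k),e(k),e_p(k))$ are identically distributed, $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. They have finite moments of every order and $E\{e_p(k)\}=0$.

**A3.** The vector $\ell(k)$ is $\mathcal F_{k-1}$-measurable and $\sup_kE|\ell(k)|^j<\infty$ for every $j$.

The components in A2 may depend on each other, and $w$ and $e$ need not have zero mean. Under A3, the input may depend on all measurements up to time $k-1$. The disturbance may depend on anything except present and future noise, including $x(k)$ and $\tau(k)$.

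Suppose that $n_s$ of the variables in $(a,p)$ appear inside a modulus. For $s\in\{-1,1\}^{n_s}$, let $O_s$ be the closed orthant of vectors $\ell$ in which these variables have the signs $s$. On $O_s$,

$$f(a,p,\theta)=Q_s(a,p,\alpha)+L_s(a,p,\beta),$$

where $Q_s$ is homogeneous quadratic and $L_s$ is linear in $(a,p)$. Define the polynomial maps

$$G_{\alpha,s}(\ell)=Q_s(a,p,\alpha)+B(\alpha)\tau,\qquad F_{\theta,s}(\ell)=\big(G_{\alpha,s}(\ell)+L_s(a,p,\beta),\,p,\,\tau\big),$$

which will also be evaluated at complex arguments. The measured vector $\zeta(k)=(y(k+1)-y(k),\,y_p(k),\,\tau(k))$ satisfies

$$\zeta(k)=\xi(k)+\varepsilon(k), \tag{3}$$

where $\xi(k)=F_{\theta_0,s}(\ell(k))$ when $\ell(k)\in O_s$, and

$$\varepsilon(k)=\big(w(k)+e(k+1)-e(k),\,e_p(k),\,0\big).$$

By A2, the vectors $\varepsilon(k)$ are identically distributed, $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_{k-1}$.

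The notation $\langle\cdot\rangle_N=\frac1N\sum_{k=1}^N(\cdot)$ is used throughout, and $c$ and $C$ are positive constants that may change between occurrences. An estimator is called *root-$N$ consistent* if $\hat\theta_N\to\theta_0$ almost surely and $\sqrt N(\hat\theta_N-\theta_0)$ is bounded in probability.

### A. Basic residual

Since $a(k)$ is unrestricted, the output cannot be predicted in the usual way. The prediction error is instead replaced by a polynomial in $\zeta=(z,p,\tau)$ from which $a$ has been eliminated.

Give the components of $a$ and $p$ *weight* one and those of $z$ and $\tau$ weight two. The weight of a monomial is the sum of the weights of its factors. The Euclidean norm of the coefficients of a polynomial $H$ is denoted $\|H\|$.

**A4.** For every $\alpha\in\mathcal A$ and every $s$, the first $n$ components of $Q_s(a,0,\alpha)$ have no common zero $a\in\mathbb C^n\setminus\{0\}$.

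The following facts about resultants are needed [16, Chs. 3–4]. The resultant of $n+1$ quadratic polynomials $h_1,\dots,h_{n+1}$ in $a\in\mathbb C^n$ is an integer polynomial in their coefficients. Suppose that the quadratic parts of $h_1,\dots,h_n$ vanish together only at the origin. Then $h_1=\dots=h_n=0$ has $2^n$ solutions $a^{(i)}$, counted with multiplicity. Poisson's formula states that the resultant equals

$$\rho\prod_{i=1}^{2^n}h_{n+1}(a^{(i)}), \tag{4}$$

where $\rho\ne0$ depends only on those quadratic parts.

Let $\mathcal R_{\theta,s}(z,p,\tau)$ be the resultant with respect to $a$ of the components of $z-G_{\alpha,s}-L_s$. By A4 and (4), the complex zero set of $\mathcal R_{\theta,s}$ is exactly the image of $F_{\theta,s}$. The basic residual is

$$P_\theta=\prod_s\mathcal R_{\theta,s}. \tag{5}$$

Whatever the disturbance and the signs are,

$$P_{\theta_0}(\xi(k))=0\quad\text{for all }k. \tag{6}$$

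Replacing $(z,p,\tau,\beta)$ by $(t^2z,tp,t^2\tau,t\beta)$ multiplies each solution $a^{(i)}$ by $t$ and each factor in (4) by $t^2$. Hence, if $\beta$ is also given weight one, $P_\theta$ is homogeneous in $(\zeta,\beta)$ of weight

$$d=2^{\,n+1+n_s}.$$

Let $\mathcal P_j$ be the space of real polynomials in $\zeta$ whose monomials have weight at most $j$. Then $P_\theta\in\mathcal P_d$.

### B. Augmented residual

The effect of the noise on a polynomial $H$ is described by $(TH)(\zeta)=E\{H(\zeta+\varepsilon(1))\}$.

**Lemma II.1.** *Assume A1–A3.*

*(a) The operator $T$ is invertible on each $\mathcal P_j$, and both $T-I$ and $T^{-1}-I$ map $\mathcal P_j$ into $\mathcal P_{j-2}$.*

*(b) Let $X(k)$ be $\mathcal F_{k-1}$-measurable, with moments of every order bounded in $k$, and let $H$ be a polynomial. Then*

$$\sqrt N\,\big\langle X(k)\,[H(\zeta(k))-(TH)(\xi(k))]\big\rangle_N$$

*is bounded in probability and is $o(\log N)$ almost surely.*

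*Proof.* By Taylor's formula, $TH-H$ is a linear combination of derivatives of $H$. First derivatives with respect to $p$ do not occur, because $E\{e_p\}=0$. Every other derivative lowers the weight by at least two. Thus $T-I$ is nilpotent, and $T^{-1}=\sum_i(I-T)^i$ gives (a).

The summands $D(k)$ in (b) are $\mathcal F_{k+1}$-measurable, have bounded second moments and satisfy $E\{D(k)\mid\mathcal F_{k-1}\}=0$. The even and the odd terms therefore form two martingale difference sequences. This gives $E|\sum_{k\le N}D(k)|^2\le CN$. It also shows that $\sum_kD(k)/(\sqrt k\log(k+1))$ is the sum of two martingales that are bounded in mean square, so it converges almost surely. Kronecker's lemma completes the proof. ∎

By (6), the polynomial $T^{-1}P_{\theta_0}$ has conditional mean zero when evaluated at $\zeta(k)$. By part (a), it equals $P_{\theta_0}+U_0$ for some $U_0\in\mathcal P_{d-2}$. This motivates the augmented residual $P_\theta+U$, in which the coefficients of $U\in\mathcal P_{d-2}$ are nuisance parameters. In contrast to [4], they describe the additive noise and not the current.

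### C. The IV estimator

Given an instrument vector $Z(k)$, the estimate is any measurable choice of

$$(\hat\theta_N,\hat U_N)\in\operatorname*{arg\,min}_{\theta\in\Theta,\ U\in\mathcal P_{d-2}}\ \Big|\big\langle Z(k)\,(P_\theta+U)(\zeta(k))\big\rangle_N\Big|+\frac{\|U\|}{\sqrt N}. \tag{7}$$

The last term ensures that the minimum is attained and removes the need for a prior bound on the noise moments.

## III. Arbitrary non-additive disturbances

### A. Identifiability and informativity discussion

Some ambiguity is unavoidable. Let $\Lambda$ be a positive diagonal matrix, and suppose that $f(\Lambda a,p,\theta)\equiv f(a,p,\theta_0)$ and $B(\theta)=B(\theta_0)$. Such a $\theta$ exists whenever all coefficients are free. The disturbance $R^{-1}(k)(\Lambda a(k)-x_{1:n}(k))$ then makes the system with parameter $\theta$ produce exactly the same data. The parameterization must exclude such changes of variables.

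Let $D_aQ_s$ denote the Jacobian of $Q_s(a,p,\alpha_0)$ with respect to $a$. The next two assumptions are made for every $s$.

**A5.** The set of complex $(a,p,h)$ with $h\neq0$ and $D_aQ_s(a,p)h=0$ has dimension less than $n+n_p$.

**A6.** For real matrices $\Lambda,\Gamma$ and real vectors $\dot\alpha,\dot\beta,b$, the following implications hold.

1. If $G_{\alpha,s'}(a,p,\tau)\equiv G_{\alpha_0,s}(\Lambda a+\Gamma p,p,\tau)$ with $\alpha\in\Theta_\alpha$ and $\Lambda$ invertible, then $\alpha=\alpha_0$ and $s'=s$.
2. If $\partial_\alpha G_{\alpha_0,s}\,\dot\alpha\equiv D_aQ_s\,(\Lambda a+\Gamma p)$, then $\dot\alpha=0$.
3. If $L_s(a,p,\dot\beta)\equiv D_aQ_s\,b$, then $\dot\beta=0$.

The extra state equation is used in A5, where $n+1$ equations are imposed on $2n+n_p$ variables. Assumption A6 only excludes affine changes of $a$, and it can be checked by comparing coefficients. An arbitrary disturbance could, however, realize any nonlinear change of $a$. The next lemma shows that this causes no further ambiguity. Its first part is a quantitative form of the classical uniqueness of the normalization of an algebraic variety.

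In the remainder of this subsection, $s$ is fixed, $\theta_*=(\alpha_0,0)$ and $F_*=F_{\theta_*,s}$. A property holds *generically* if it holds outside a proper algebraic subset.

**Lemma III.1.** *Under A1, A4 and A5, the map $F_*$ is generically one-to-one, and the following statements hold.*

*(a) If $\alpha\in\mathcal A$ and $\mathcal R_{(\alpha,0),s'}\circ F_*\equiv0$, then $G_{\alpha,s'}(a,p,\tau)\equiv G_{\alpha_0,s}(\Lambda a+\Gamma p,p,\tau)$ for some real $\Gamma$ and some real invertible $\Lambda$.*

*(b) Let $\dot f(\ell)$ be a real polynomial vector, homogeneous of weight $j\in\{1,2\}$, with $\det[D_aQ_s\ \ \dot f]\equiv0$. Then $\dot f=D_aQ_s\,V$, where $V$ is a real polynomial vector that is homogeneous of weight $j-1$.*

*Proof.* Since $Q_s$ is quadratic,

$$Q_s(a,p)-Q_s(a',p)=D_aQ_s\big(\tfrac{a+a'}2,p\big)(a-a').$$

If $F_*(a,p,\tau)=F_*(a',p,\tau)$ with $a'\ne a$, then $(a,p)$ lies in the image of the set in A5 under the map $(\bar a,p,h)\mapsto(\bar a+h/2,p)$. This image has dimension less than $n+n_p$. Hence a generic point shares its image with no other point. In characteristic zero, this implies that $F_*$ has a rational inverse on its image [17, Lecture 7].

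(a) The images of $F_*$ and $F_{(\alpha,0),s'}$ are hypersurfaces, by (4). They are irreducible, being images of an affine space. By hypothesis the first is contained in the second, so they coincide. Consequently, $F_*^{-1}\circ F_{(\alpha,0),s'}$ is a well-defined rational map. It has the form $(\phi(\ell),p,\tau)$, where

$$G_{\alpha_0,s}(\phi(\ell),p,\tau)=G_{\alpha,s'}(\ell). \tag{8}$$

By A4 and homogeneity, $|Q_s(\phi,0,\alpha_0)|\ge c|\phi|^2$ on $\mathbb C^n$. Thus (8) gives $c|\phi|^2\le C(|\phi||p|+|p|^2+|a|^2+|\tau|)$, and therefore

$$|\phi(\ell)|\le C\big(|a|+|p|+|\tau|^{1/2}\big)$$

for generic $\ell$. A locally bounded rational function on a complex affine space has no poles and is a polynomial. The bound then forces $\phi=\Lambda a+\Gamma p$.

If $\Lambda a=0$, then (8) gives $Q_{s'}(a,0,\alpha)=0$, so $a=0$ by A4. Hence $\Lambda$ is invertible. The complex conjugates of $\Lambda$ and $\Gamma$ also satisfy (8), and generic injectivity shows that both matrices are real.

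(b) Let $\mathcal Z$ be the set of $(a,p)$ where $D_aQ_s$ has rank less than $n$. The set in A5 has a fibre of dimension at least one over each point of $\mathcal Z$, so $\mathcal Z$ has codimension at least two. Outside $\mathcal Z$, the equation $\dot f=D_aQ_sV$ has a unique solution. By Cramer's rule, this solution is rational with real coefficients and has no pole there. The poles of a non-polynomial rational function form a hypersurface, so $V$ is a polynomial. The entries of $D_aQ_s$ are homogeneous of weight one. Each homogeneous part of $V$ of weight other than $j-1$ is therefore annihilated by $D_aQ_s$ and must vanish. ∎

The key step is to show that the parameters are determined by those terms that the noise cannot alter.

**Lemma III.2.** *Assume A1 and A4–A6. Let $g_\theta^0$ and $g_\theta^1$ be the parts of the polynomial $P_\theta(F_{\theta_0,s}(\ell))$ that have weight $d$ and $d-1$ in $\ell$. There is $c>0$ such that*

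$$\|g^0_\theta\|+\|g^1_\theta\|\ge c\,|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta. \tag{9}$$

*Proof.* Put $K(\alpha,\beta,\beta')=P_{(\alpha,\beta)}\circ F_{(\alpha_0,\beta'),s}$. This polynomial is homogeneous of weight $d$ in $(\ell,\beta,\beta')$. Therefore

$$g^0_\theta=K(\alpha,0,0),\qquad g^1_\theta=\partial_\beta K(\alpha,0,0)\beta+\partial_{\beta'}K(\alpha,0,0)\beta_0.$$

Since $K(\alpha_0,\beta,\beta)\equiv0$, it follows that

$$g^1_{(\alpha_0,\beta)}=\partial_\beta K(\alpha_0,0,0)(\beta-\beta_0). \tag{10}$$

By (5), $K(\alpha,0,0)$ is the product over $s'$ of the polynomials $\mathcal R_{(\alpha,0),s'}\circ F_*$. By Lemma III.1(a) and A6(1), such a factor is zero for $\alpha\in\Theta_\alpha$ only if $\alpha=\alpha_0$ and $s'=s$. Hence $g_\theta^0\neq0$ when $\alpha\ne\alpha_0$. Moreover, at $\alpha_0$ the product $\Pi$ of the factors with $s'\neq s$ is a nonzero polynomial.

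Next, consider a direction $(\dot\alpha,\dot\beta)$ and put

$$\dot f=\partial_\alpha G_{\alpha_0,s}\dot\alpha+L_s(a,p,\dot\beta),\qquad \eta=(\nabla_z\mathcal R_{\theta_*,s})\circ F_*.$$

Differentiate the identity $\mathcal R_{\theta,s}\circ F_{\theta,s}\equiv0$ at $\theta_*$, first with respect to $a$ and then with respect to $\theta$. Together with the product rule, this gives

$$\eta^TD_aQ_s=0,\qquad \partial_\alpha K\,\dot\alpha+\partial_\beta K\,\dot\beta=-\Pi\,\eta^T\dot f, \tag{11}$$

where the derivatives of $K$ are taken at $(\alpha_0,0,0)$.

The vector $\eta$ is generically nonzero. Indeed, by A4 the first $n$ components of $Q_s$ map $\mathbb C^n$ onto itself for each $p$, so their Jacobian determinant is not identically zero. At $\zeta=F_*(\ell)$ with $\ell$ generic, $a$ is thus a simple solution of the first $n$ equations. By generic injectivity, no other solution satisfies the last equation. Exactly one factor in (4) then vanishes, and the derivative with respect to $z_{n+1}$ is nonzero.

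Suppose that the second expression in (11) is zero. Then $\eta^T[D_aQ_s\ \ \dot f]\equiv0$, so this square matrix has zero determinant. If $\dot\beta=0$, Lemma III.1(b) with $j=2$ and A6(2) give $\dot\alpha=0$. If $\dot\alpha=0$, the same lemma with $j=1$ and A6(3) give $\dot\beta=0$. Consequently, both $\partial_\alpha K$ and $\partial_\beta K$ are injective.

The map $\alpha\mapsto K(\alpha,0,0)$ thus has a single zero in the compact set $\Theta_\alpha$, and its derivative there is injective. This gives

$$\|g^0_\theta\|\ge c|\alpha-\alpha_0|.$$

By A1 and compactness, $\|g^1_{(\alpha,\beta)}-g^1_{(\alpha_0,\beta)}\|\le C|\alpha-\alpha_0|$. Hence (10) gives

$$\|g^1_\theta\|\ge c|\beta-\beta_0|-C|\alpha-\alpha_0|.$$

The two inequalities imply (9). ∎

It remains to state when the data are informative.

**A7.** The vector $Z(k)$ is known and $\mathcal F_{k-1}$-measurable, and its moments of every order are bounded in $k$. Almost surely, there are a sign pattern $s$ and $c>0$ such that, for all large $N$,

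$$\big|\langle Z(k)H(\xi(k))\rangle_N\big|\ge c\,\|H\circ F_{\theta_0,s}\|\qquad\text{for all }H\in\mathcal P_d.$$

This is an IV rank condition with monomials of $\xi$ as regressors. The pattern $s$ need not be known, and the data may move freely between the orthants. Notably, the instruments may depend on the disturbance $v$.

### B. Main result

**Theorem III.1.** *Under A1–A7, the IV method (7) is a root-$N$ consistent estimator of $\theta_0$.*

*Proof.* Apply Lemma II.1(b) to each monomial in $\mathcal P_d$. This gives random variables $\kappa_N\ge1$, bounded in probability and almost surely $o(\log N)$, such that

$$\big|\langle Z(k)H(\zeta(k))\rangle_N-\langle Z(k)(TH)(\xi(k))\rangle_N\big|\le\frac{\kappa_N}{\sqrt N}\|H\| \tag{12}$$

for all $H\in\mathcal P_d$.

Let $U_0=T^{-1}P_{\theta_0}-P_{\theta_0}$, which belongs to $\mathcal P_{d-2}$. By (6) and (12), the criterion in (7) is at most $C\kappa_N/\sqrt N$ at $(\theta_0,U_0)$. The same bound then holds for each of its two terms at the minimizer. With $\hat H=P_{\hat\theta_N}+\hat U_N$, this yields

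$$\|\hat H\|\le C\kappa_N,\qquad \big|\langle Z(k)\hat H(\zeta(k))\rangle_N\big|\le C\kappa_N/\sqrt N.$$

A second use of (12), followed by A7, shows that almost surely, for all large $N$,

$$c\,\|(T\hat H)\circ F_{\theta_0,s}\|\le C\kappa_N^2/\sqrt N.$$

By Lemma II.1(a), $T\hat H-P_{\hat\theta_N}\in\mathcal P_{d-2}$. Composition with $F_{\theta_0,s}$ does not raise the weight. The parts of $(T\hat H)\circ F_{\theta_0,s}$ of weight $d$ and $d-1$ are therefore $g^0_{\hat\theta_N}$ and $g^1_{\hat\theta_N}$. Lemma III.2 gives

$$|\hat\theta_N-\theta_0|\le C'\kappa_N^2/\sqrt N$$

for all large $N$, where $C'$ is almost surely finite and does not depend on $N$. Both assertions follow. ∎

**Remark 1.** The proof uses the dynamics only through (3). If the term $x(k)$ is absent from the right-hand side of (2), as in the general model of [4], then $y(k+1)$ replaces the increment. If accelerations are measured, they can be used instead, and the result applies to a continuous-time model without discretization.

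No external source of instruments is needed if the motion can be told apart from white noise. Let $\psi$ be the vector of all monomials in $\mathcal P_d$. For an integer $j_0\ge2$, with data available from time $1-j_0$, put

$$Z(k)=\big(\psi(\zeta(k-2)),\dots,\psi(\zeta(k-j_0))\big). \tag{13}$$

For a set $\mathcal S$ of sign patterns, write $\|H\|_{\mathcal S}^2=\sum_{s\in\mathcal S}\|H\circ F_{\theta_0,s}\|^2$.

**A8.** There are a set $\mathcal S$ and $c_0>0$ such that, almost surely, every $\ell(k)$ lies in $\bigcup_{s\in\mathcal S}O_s$ and, for all large $N$,

$$\max_{2\le j\le j_0}\big|\langle H(\xi(k-j))H(\xi(k))\rangle_N\big|\ge c_0\|H\|_{\mathcal S}^2\qquad\text{for all }H\in\mathcal P_d.$$

**Corollary III.1.** *Assume A1–A6 and A8. The method (7) with the instruments (13) is root-$N$ consistent in each of the following cases.*

*(a) The vector $\ell(k+j_0)$ is $\mathcal F_{k-1}$-measurable for every $k$.*

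*(b) The bounds $|\ell(k)|\le\bar\ell$ and $|\varepsilon(k)|\le\sigma$ hold, where $\sigma>0$ is a threshold depending only on the model, $\theta_0$, $\bar\ell$, $j_0$ and $c_0$.*

*Proof.* The measurability and moment conditions in A7 follow from A2 and A3, so only its inequality must be verified. Take any $s\in\mathcal S$. Polynomials with $\|H\|_{\mathcal S}=0$ vanish at every $\xi(k)$ and contribute to neither side. It is therefore enough to consider $H$ in their orthogonal complement, where $\|H\|$ and $\|H\|_{\mathcal S}$ are equivalent norms.

Let $Z^\circ(k)$ be (13) with $\xi$ in place of $\zeta$. The value $H(\xi(k-j))$ is the inner product of $\psi(\xi(k-j))$ with the coefficient vector of $H$. Hence A8 and the Cauchy–Schwarz inequality give

$$\big|\langle Z^\circ(k)H(\xi(k))\rangle_N\big|\ge c\|H\|. \tag{14}$$

In case (a), apply Lemma II.1(b) with $X(k)$ equal to a monomial of $\xi(k+j)$. Almost surely and uniformly in $H$,

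$$\langle Z(k)H(\xi(k))\rangle_N=\mathbf T\,\langle Z^\circ(k)H(\xi(k))\rangle_N+o(1)\|H\|,$$

where $\mathbf T$ is block diagonal and each block represents $T$. This matrix is invertible, so (14) gives A7.

In case (b), for $\sigma\le1$ one has $|Z(k)-Z^\circ(k)|\le C\sigma$ and $|H(\xi(k))|\le C\|H\|$. Thus (14) gives A7 when $C^2\sigma<c$. ∎

**Remark 2.** Case (a) permits measurement noise of any size. It covers $w=0$ when the measurement noise affects neither the input nor the disturbance within $j_0$ samples. Case (b) permits process noise and feedback with a delay of one sample. No asymptotic bias remains in either case.

**Remark 3.** Suppose that $\ell$ is stationary and ergodic and stays in the orthants of $\mathcal S$. By the ergodic theorem and compactness, A8 holds for some $j_0$ unless some $H\in\mathcal P_d$ with $\|H\|_{\mathcal S}>0$ has $E\{H(\xi(k-j))H(\xi(k))\}=0$ for every $j\ge2$. Assumption A8 also holds for a motion of period $j_0$ in one orthant, provided that no nonzero polynomial of weight at most $d$ vanishes at all its points $\ell(k)$.

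If the noise is calibrated, no correlation over time is required. The moment correction of [11]–[13] can then be combined with Lemma III.2 under plain persistence of excitation.

**A9.** Almost surely, there are $s$ and $c>0$ such that, for all large $N$, $\langle g(\ell(k))^2\,\mathbf 1\{\ell(k)\in O_s\}\rangle_N\ge c\|g\|^2$ for all polynomials $g$ of weight at most $d$.

**Theorem III.2.** *Assume A1–A6 and A9, and let the moments of $\varepsilon(k)$ up to order $2d$ be known. Then any measurable choice of*

$$\hat\theta_N\in\operatorname*{arg\,min}_{\theta\in\Theta}\big|\big\langle \big(T^{-1}(P_\theta\psi)\big)(\zeta(k))\big\rangle_N\big|$$

*is a root-$N$ consistent estimator of $\theta_0$.*

*Proof.* Put $m_N(\theta)=\langle(P_\theta\psi)(\xi(k))\rangle_N$. By Lemma II.1, the criterion differs from $|m_N(\theta)|$ by at most $\kappa_N/\sqrt N$, uniformly on $\Theta$, where $\kappa_N$ has the same properties as in (12). Since $m_N(\theta_0)=0$, it follows that $|m_N(\hat\theta_N)|\le2\kappa_N/\sqrt N$. By Lemma III.2, A9 and (6), for all large $N$,

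$$
\begin{aligned}
c|\theta-\theta_0|^2&\le\langle P_\theta(\xi(k))^2\rangle_N=\big\langle\big(P_\theta(P_\theta-P_{\theta_0})\big)(\xi(k))\big\rangle_N\\
&\le|m_N(\theta)|\,\|P_\theta-P_{\theta_0}\|\le C|m_N(\theta)|\,|\theta-\theta_0|.
\end{aligned}
$$

Taking $\theta=\hat\theta_N$ completes the proof. ∎

The extra equation cannot be dispensed with.

**Proposition III.1.** *Consider the state equation in (2) under A1–A3, but with $m\le n$ equations and with $a(k)\in\mathbb R^n$ freely assigned by the disturbance. Suppose that $\ell(k)$ stays in a compact subset of the interior of an orthant, on which $J=D_af(a,p,\theta_0)$ has rank $m$. Then every $\theta$ sufficiently close to $\theta_0$ produces exactly the same data for some disturbance that fulfills A3.*

*Proof.* Consider the equation

$$f(a+J^T\lambda,p,\theta)+B(\theta)\tau=f(a,p,\theta_0)+B(\theta_0)\tau$$

for $\lambda\in\mathbb R^m$. At $\theta_0$ it has the solution $\lambda=0$, where its Jacobian $JJ^T$ is uniformly invertible. By the implicit function theorem and compactness, it has a solution that is continuous in $\ell$ for every $\theta$ in a neighbourhood of $\theta_0$. The relative velocity $a(k)+J^T\lambda$ is bounded and $\mathcal F_{k-1}$-measurable, and it gives the same states and measurements. ∎

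## IV. Vessel examples

The structural assumptions will now be verified for two standard models, both discretized by Euler's method with unit sampling time.

### A. Surface vessel

Let $a=(a_1,a_2)$ be the surge and sway velocities relative to the water. Let $p=(r,q_1,q_2)$ consist of the yaw rate and the two velocities relative to the air, which are obtained from a noisy wind sensor. The ship model in [4] has the 17 coefficients in $B=\operatorname{diag}(X_\tau,Y_\tau,N_\tau)$ and

$$
\begin{aligned}
f_1&=X_ua_1+X_{vr}a_2r+X_{|u|u}a_1|a_1|+W_{|u|u}q_1|q_1|,\\
f_2&=Y_va_2+Y_{ur}a_1r+Y_{|v|v}a_2|a_2|+Y_{|v|r}r|a_2|+W_{|v|v}q_2|q_2|,\\
f_3&=N_rr+N_{uv}a_1a_2+N_{|v|v}a_2|a_2|+N_{|v|r}r|a_2|+W_{uv}q_1q_2.
\end{aligned}\tag{15}
$$

As shown in Section III-A, the scales of $a_1$ and $a_2$ cannot be found from data if all coefficients are free. They are fixed through the Coriolis terms.

**A10.** The coefficients $X_{vr}$ and $Y_{ur}$ are known, nowhere vanishing, continuously differentiable functions of $(X_\tau,Y_\tau,N_\tau)$. The other 15 coefficients belong to a known compact set on which $X_{|u|u}$, $Y_{|v|v}$, $W_{|u|u}$ and $W_{|v|v}$ are negative and $N_{uv}\ne0$.

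The sign conditions say that drag opposes motion. The two functions may be known constants. Alternatively, for a diagonal mass matrix, (1) gives $X_\tau=1/m_{11}$, $Y_\tau=1/m_{22}$ and

$$X_{vr}=\frac{m_{22}}{m_{11}}=\frac{X_\tau}{Y_\tau},\qquad Y_{ur}=-\frac{m_{11}}{m_{22}}=-\frac{Y_\tau}{X_\tau}.$$

In this case Newton's laws supply both scales, and no coefficient has to be known beforehand.

**Theorem IV.1.** *Under A10, the model (15) fulfills A1 and A4–A6. Hence, under A2, A3 and A7, all 17 coefficients are estimated root-$N$ consistently by (7). Corollary III.1 and Theorem III.2 also apply under their respective assumptions on the data.*

*Proof.* Let $\beta=(X_u,Y_v,N_r)$, let $\alpha$ contain the other 12 free coefficients, and let $s_1,\dots,s_4$ be the signs of $a_1,a_2,q_1,q_2$. Choose $\mathcal A$ so that the strict conditions in A10 hold on it. Then A1 holds. At $p=0$, the first two components of $Q_s$ are nonzero multiples of $a_1^2$ and $a_2^2$, which gives A4.

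For A5, write $D_aQ_s\,h=S(h)(a_1,a_2,r)^T$, where

$$S(h)=\begin{bmatrix}2s_1X_{|u|u}h_1&0&X_{vr}h_2\\0&2s_2Y_{|v|v}h_2&Y_{ur}h_1+s_2Y_{|v|r}h_2\\N_{uv}h_2&N_{uv}h_1+2s_2N_{|v|v}h_2&s_2N_{|v|r}h_2\end{bmatrix}.$$

The cubic form $\det S(h)$ equals $-2s_1X_{|u|u}Y_{ur}N_{uv}\ne0$ at $h=(1,0)$. It therefore vanishes on at most three lines through the origin. At nonzero points of these lines $h_2\ne0$, and the first two columns are independent. The solutions $(a_1,a_2,r,h)$ with $h\neq0$ thus have dimension at most $2+0$ off the lines and at most $1+1$ on them. Including $q_1$ and $q_2$ gives dimension at most $4<5=n+n_p$.

For A6(1), set $p=0$ and $\tau=0$ in the first two rows of the identity. This shows that $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$. The first row on the left has no monomial $a_1p_j$, so the first row of $\Gamma$ is zero. It has no monomial $rp_j$ either, and $X_{vr}\ne0$, so the second row of $\Gamma$ is zero.

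The input terms give $B(\alpha)=B(\alpha_0)$. By A10, both sides then have the same $X_{vr}$ and $Y_{ur}$. Comparing $a_2r$ in the first row and $a_1r$ in the second gives $\Lambda=I$. The coefficients of $a_1^2,a_2^2,q_1^2,q_2^2$ in these rows, together with the sign conditions, give $s'=s$. It follows that $\alpha=\alpha_0$.

For A6(2), the absence of $a_1a_2$ from the first two rows shows that $\Lambda$ is diagonal. The monomials $a_1p_j$ and $rp_j$ give $\Gamma=0$ as before. The right-hand side contains no input, so the derivative of $B$ is zero. By A10, so are the derivatives of $X_{vr}$ and $Y_{ur}$. Comparing $a_2r$ and $a_1r$ gives $\Lambda=0$, and hence $\dot\alpha=0$.

For A6(3), the coefficients of $r$ in the first two rows give $X_{vr}b_2=0$ and $Y_{ur}b_1+s_2Y_{|v|r}b_2=0$. Thus $b=0$ and $\dot\beta=0$. ∎

**Remark 4.** Suppose that the first part of A10 is replaced by the knowledge that $X_{vr}>0>Y_{ur}$. The velocities $a_1,a_2$ can be rescaled so that these coefficients become $1$ and $-1$. Theorem IV.1, with a compact set containing the rescaled parameters, then gives the other 15 coefficients of the rescaled model. The two scale factors are therefore exactly what an arbitrary current hides.

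**Remark 5.** If the wind is both arbitrary and unmeasured, there are four unknown velocities and three equations. The Jacobian determinant of (15) with respect to $(q_1,q_2,a_1)$ is generically nonzero, since its coefficient of $a_2$ is $4W_{|u|u}W_{|v|v}N_{uv}|q_1q_2|$. Proposition III.1 then shows that the wind sensor cannot be removed without some restriction on the disturbances.

### B. Underwater vehicle

Consider (1) in six degrees of freedom, with diagonal inertia and damping and without restoring forces. Let $\nu\in\mathbb R^3$ be the velocity over ground, $a\in\mathbb R^3$ the relative velocity and $\omega\in\mathbb R^3$ the angular velocity. Write $M=\operatorname{diag}(m_i)$ and $J=\operatorname{diag}(J_i)$. Apart from additive noise, the equations for $i=1,2,3$ are

$$
\begin{aligned}
m_i(\nu_i(k+1)-\nu_i(k))&=(Ma\times\omega)_i-\delta_ia_i-\gamma_ia_i|a_i|+\tau_i,\\
J_i(\omega_i(k+1)-\omega_i(k))&=(J\omega\times\omega+Ma\times a)_i-\delta_{i+3}\omega_i-\gamma_{i+3}\omega_i|\omega_i|+\tau_{i+3}.
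\end{aligned}\tag{16}
$$

The three translational equations and any one rotational equation form a subsystem of the type (2), with $n=3$, $p=\omega$ and four inputs.

**Theorem IV.2.** *Let the 18 parameters of (16) belong to a known compact set on which all $m_i$, $J_i$ and $\gamma_i$ are positive and $m_1,m_2,m_3$ are distinct. Then each of the three subsystems fulfills A1 and A4–A6. If each also fulfills A2, A3 and A7, all 18 parameters can be estimated root-$N$ consistently.*

*Proof.* By symmetry, consider the third rotational equation. Let

$$\alpha=(m_1,m_2,m_3,J_3,J_1-J_2,\gamma_1,\gamma_2,\gamma_3,\gamma_6),$$

and let $\beta$ contain the four linear damping coefficients divided by the corresponding inertias. Then A1 and A4 are immediate.

For fixed $h\ne0$, the expression $D_aQ_s\,h$ is linear in $(a,\omega)\in\mathbb C^6$. After multiplication by $M$, its first three rows are

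$$-2\operatorname{diag}(\gamma_is_ih_i)\,a+Mh\times\omega.$$

A left null vector of the second term is a multiple of $Mh$. This vector does not annihilate the first term, since $m_i\gamma_ih_i^2\ne0$ for some $i$. The rank is therefore always at least three. At $h=(1,0,0)$, the last row is a nonzero multiple of $a_2$, which is absent from the other rows. Hence the rank is four outside a set of vectors $h$ of dimension at most two. The set in A5 has dimension at most $\max(3+2,\,2+3)<6$.

In A6(1) and A6(2), the products $a_ja_l$ in the translational rows show that $\Lambda$ is diagonal. The absence of $a_i\omega_j$ from row $i$ then gives $\Gamma=0$. The input terms fix the masses, and thereby the translational Coriolis coefficients. Comparing these coefficients gives $\Lambda=I$ in A6(1) and $\Lambda=0$ in A6(2). In the first case, positivity of the $\gamma_i$ gives $s'=s$ and $\alpha=\alpha_0$. In the second, $\dot\alpha=0$. In A6(3), the translational rows give $Mb\times\omega\equiv0$, so $b=0$ and $\dot\beta=0$.

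Finally, the 18 parameters are smooth functions of those of the three subsystems, and Theorem III.1 applies to each subsystem. ∎

## V. Conclusions

It has been shown that second-order modulus vessel models can be estimated at the rate $N^{-1/2}$ without a statistical model of the current. The results require one more equation than disturbance components, the structural conditions A1 and A4–A6, noise that is independent over time, bounded moments and informative data. The structural conditions hold for a standard ship model with measured wind, once two scales are fixed, and for a standard underwater vehicle with distinct effective masses.

The weight of the residual is 128 for the ship, so the estimators establish what is possible rather than provide a practical algorithm. Constructing residuals of lower degree and allowing coloured additive process noise are topics for future work.

## References

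[1] T. I. Fossen, *Handbook of Marine Craft Hydrodynamics and Motion Control*. Wiley, 2011.

[2] F. Ljungberg and M. Enqvist, "Obtaining consistent parameter estimators for second-order modulus models," *IEEE Control Systems Letters*, vol. 3, 2019.

[3] F. Ljungberg and M. Enqvist, "Consistent parameter estimators for second-order modulus systems with non-additive disturbances," in *Proc. IFAC World Congress*, 2020.

[4] F. Ljungberg and M. Enqvist, "Consistent estimators for nonlinear vessel models," arXiv:2204.04973, 2022.

[5] F. Ljungberg, J. Linder, M. Enqvist and K. Tervo, "Experiment design for identification of marine models," arXiv:2210.05496, 2022.

[6] L. Ljung and T. Glad, "On global identifiability for arbitrary model parametrizations," *Automatica*, vol. 30, 1994.

[7] M. Staroswiecki and G. Comtet-Varga, "Analytical redundancy relations for fault detection and isolation in algebraic dynamic systems," *Automatica*, vol. 37, 2001.

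[8] A. Martinelli, "Nonlinear unknown input observability and unknown input reconstruction: The general analytical solution," *Information Fusion*, vol. 85, 2022.

[9] S. Bonhomme, "Functional differencing," *Econometrica*, vol. 80, 2012.

[10] R. Vidal, S. Soatto, Y. Ma and S. Sastry, "An algebraic geometric approach to the identification of a class of linear hybrid systems," in *Proc. 42nd IEEE Conference on Decision and Control*, 2003.

[11] S. Hojjatinia, C. M. Lagoa and F. Dabbene, "Identification of switched autoregressive systems from large noisy data sets," arXiv:1804.07411, 2018.

[12] K. Usevich and I. Markovsky, "Adjusted least squares fitting of algebraic hypersurfaces," arXiv:1412.2291, 2014.

[13] A. González-Sanz, G. Mordant, Á. Samperio and B. Sen, "Estimation of algebraic sets: Extending PCA beyond linearity," arXiv:2508.01976, 2025.

[14] J. A. Hausman, W. K. Newey, H. Ichimura and J. L. Powell, "Identification and estimation of polynomial errors-in-variables models," *Journal of Econometrics*, vol. 50, 1991.

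[15] T. Söderström, *Errors-in-Variables Methods in System Identification*. Springer, 2018.

[16] D. A. Cox, J. Little and D. O'Shea, *Using Algebraic Geometry*, 2nd ed. Springer, 2005.

[17] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.
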